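# Maximum Flows and the Tractable Cases of Max CSP

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast the tractable cases of the weighted maximum constraint satisfaction problem can be solved. We show that, for every fixed finite set $\mathcal F$ of $\{0,1\}$-valued predicates over a finite domain, Max CSP($\mathcal F$) is either NP-hard or solvable by $O(\log W)$ maximum flow computations on networks of size $O(q)$. Here $q$ is the number of constraints and $W$ is their total weight. The second alternative gives a deterministic running time of $q^{1+o(1)}\log^{O(1)}W$. The boundary between the two alternatives is due to Thapper and Živný, whose algorithm uses general linear programming. We also show that Min Cut reduces to Max CSP($\mathcal F$) with linear growth in size, unless every predicate in the core of $\mathcal F$ depends on at most one variable.

## 1 Introduction

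This paper concerns the maximum constraint satisfaction problem (Max CSP). The input is a list of weighted constraints on variables with a finite domain, and the task is to satisfy constraints of the largest possible total weight. We fix the set $\mathcal F$ of predicates that the constraints may use.

Over the Boolean domain, Creignou [5] showed that each such problem is trivial, reduces to Min Cut, or is NP-hard. Cohen, Cooper, Jeavons and Krokhin [3] began the study of larger domains. They proved tractability for predicates that are supermodular on a distributive lattice, and gave cubic algorithms based on Min Cut for two special families. They also obtained a dichotomy for sets $\mathcal F$ containing all unary and binary supermodular predicates on a chain.

Dichotomies followed for three-element domains [8], for sets containing the fixed-value constraints [6], and for four-element domains [9], where a tractable case appears that is not supermodular on any lattice. Thapper and Živný [14] completed the classification: the problem is either NP-hard or solved by its basic linear programming relaxation [11].

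The general algorithm is therefore a linear program, and flow algorithms have been available only for particular families. Krokhin and Larose [12] used cuts for supermodular predicates on diamonds. Axiotis et al. [1] minimize sums of Boolean submodular functions of bounded arity by polylogarithmically many maximum flows, although such functions need not be expressible by a single cut [16]. Mizutani's recent algorithm for modular lattices [13] works in the more general oracle model, but relies on the ellipsoid method.

Our main result is that maximum flows suffice for **every** tractable Max CSP, whatever the size of the domain and the arity of the predicates. Thus each of these problems is either NP-hard or solvable in almost-linear time. The algorithm applies to all the tractable classes of [3], to supermodular predicates on every finite lattice, and to the tractable cases that come from no lattice. The set $\mathcal F$ is fixed throughout, and the proof uses the fact that predicates take only two values. We make no claim about general finite-valued constraints.

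Several ideas come from earlier work. Pairs of values that form the optimal set of a unary function are central in [14]. Lemma 3.2(d) is a form of monotone comparative statics [15], and Section 4 is in the spirit of the analysis of $0$–$1$ anti-Monge matrices in [6]. Improving a bound by moving weight between constraints and variables is familiar from soft arc consistency [4]. Repeatedly approximating a residual problem by a cut function is the method of [1], which builds on [7]. Our contribution is the structure theory of Sections 3–5 and the way it makes this method work without a lattice.

The paper is organized as follows. Section 2 states the result. Section 3 constructs a partial order on the domain, and Section 4 describes binary relations with respect to it. Section 5 proves an exchange theorem for upper bounds on a predicate, which Section 6 turns into the algorithm. Section 7 gives the reduction from Min Cut, and Section 8 concludes.

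## 2 Preliminaries

Let $D$ be a finite set and $\mathcal F$ a finite set of predicates $D^r\to\{0,1\}$, of any arities. We write $[R]$ for the indicator function of a set $R$.

**Definition 2.1** *An instance of weighted* Max CSP($\mathcal F$) *asks to maximize*
$$f(x)=\sum_{c=1}^q\rho_c\,[R_c](\mathbf x_c)$$
*over $x\in D^n$. Each $[R_c]$ belongs to $\mathcal F$, each $\mathbf x_c$ is a tuple of variables, and each $\rho_c$ is a positive integer.*

We put $W=\sum_c\rho_c$, and assume that $W\ge2$ and that every variable occurs in a constraint. All implied constants depend on $\mathcal F$. A function is *expressible* if it is obtained from an instance by fixing some variables and maximizing over some others. An *endomorphism* is a map $D\to D$ that preserves every relation of $\mathcal F$.

We call $\mathcal F$ *averaging* if there is a probability distribution on commutative binary operations $\circ$ on $D$ such that every $f\in\mathcal F$ satisfies
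$$\mathbb E\,f(\mathbf a\circ\mathbf b)\ge\tfrac12\big(f(\mathbf a)+f(\mathbf b)\big)\qquad\text{for all tuples }\mathbf a,\mathbf b. \tag{1}$$
Such a distribution is usually called a binary symmetric fractional polymorphism. Supermodularity on a lattice is the case where meet and join each have probability $1/2$.

**Theorem 2.2 ([14])** *If $\mathcal F$ is not averaging, then weighted* Max CSP($\mathcal F$) *is NP-hard. For every $\mathcal F$ there is a map $D\to D$ that takes optimal assignments of every instance to optimal assignments, and such that the restriction $\mathcal F'$ of $\mathcal F$ to its image, called the* core, *has the following properties.*

*(a) Every endomorphism of $\mathcal F'$ is a permutation.*

*(b) Every value is the only maximizer of some unary function expressible over $\mathcal F'$.*

*(c) If $\mathcal F$ is averaging, then $\mathcal F'$ satisfies (1) for a distribution on commutative idempotent operations.*

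This collects Theorems 4 and 6, Corollary 1, Lemmas 3 and 5 and Proposition 3 of the arXiv version of [14], applied to the costs $1-f$. If P $\ne$ NP, the averaging sets are exactly the tractable ones. Our main theorem is the following.

**Theorem 2.3** *Let $\mathcal F$ be a fixed finite averaging set of predicates. Then an optimal assignment for weighted* Max CSP($\mathcal F$) *can be found by $O(\log W)$ maximum flow computations and $O(q\log W)$ further operations on integers of $O(\log W)$ bits. Each network has $O(q)$ nodes and arcs, and integer capacities at most $W^{O(1)}$.*

A maximum flow in a network with $m$ arcs and integer capacities at most $u$ can be found deterministically in time $m^{1+o(1)}\log u$ [2]. This gives the dichotomy.

**Corollary 2.4** *For every fixed finite set $\mathcal F$ of predicates over a finite domain, weighted* Max CSP($\mathcal F$) *is NP-hard or is solvable deterministically in time $q^{1+o(1)}\log^{O(1)}W$.*

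With the randomized flow algorithm of the preprint [17], the expected time becomes $q\log^{O(1)}W$.

From now on we replace $\mathcal F$ by its core. In Sections 3–6 we also assume that $\mathcal F$ is averaging.

In a partially ordered set, *increasing* means non-decreasing, and each element is comparable with itself. The words *connected* and *component* refer to the comparability graph on the set in question. Components of up-sets are up-sets, and likewise for down-sets.

## 3 Ordering the domain

In this section we construct a partial order on $D$, together with a family of functions that contains $\mathcal F$ and has useful closure properties.

**Definition 3.1** *A* cone *on a finite set $A$ is a set $\mathcal K$ of real functions on $A$ that contains the constants, is closed under non-negative linear combinations, and contains for each $a\in A$ a function $u_a$ whose only maximizer is $a$.*

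*A* face *is the set of maximizers of a member of $\mathcal K$, and an* edge *is a face with two elements. A set $G$ is* good *if $[G]\in\mathcal K$. If $A$ is partially ordered, then $\mathcal K$ is* ordered *if the two elements of every edge are comparable.*

Non-empty good sets and non-empty intersections of faces are faces. The maximizers of $f\in\mathcal K$ on a face also form a face: add to $f$ a large multiple of a function defining that face.

**Lemma 3.2** *Let $E$ be a face of a cone $\mathcal K$, and let $f\in\mathcal K$.*

*(a) If $a\in E$ does not maximize $f$ on $E$, there is an edge $\{a,b\}\subseteq E$ with $f(b)>f(a)$.*

*(b) Any two elements of $\{a\in E: f(a)\ge t\}$ are joined by a path of edges inside this set.*

*If $\mathcal K$ is ordered, then faces are connected and the following hold.*

*(c) If a good set $G$ meets $E$, every element of $E$ is comparable with an element of $E\cap G$.*

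*(d) If $u,u'\in\mathcal K$ and $u'-u$ is increasing, every maximizer of $u$ is less than or equal to some maximizer of $u'$.*

*(e) Suppose that every covering pair is an edge. If $G$ is a non-empty good down-set and $C$ is a connected down-set, then $C\cap G$ is connected.*

**Proof.** (a) Take the least $s>0$ for which $u_a+sf$ has a maximizer on $E$ other than $a$. These maximizers form a face containing $a$, and its other elements have larger $f$-value than $a$. Inside it choose a minimal face $E'$ that contains $a$ and another element.

Suppose that $b,c\in E'\setminus\{a\}$ are distinct. Repeat the construction on $E'$ with $u_b$, and then with $u_c$, in place of $f$. By minimality, $u_a+s'u_b$ and $u_a+s''u_c$ are constant on $E'$ for some $s',s''>0$. But $s'u_b-s''u_c$ is larger at $b$ than at $c$, a contradiction. So $E'$ is an edge.

(b) By (a), we can climb from any element to the face of maximizers of $f$ on $E$. Within that face we can climb to any chosen element $b$ by using $u_b$.

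(c) Apply (a) to $[G]$.

(d) Let $a$ maximize $u$, and put $h=u'-u$. Among the pairs $(t,b)$ such that $t\in[0,1]$, $b\ge a$ and $b$ maximizes $u+th$, choose one with $t$ largest, and then with $h(b)$ largest. Suppose that $t<1$. Then $b$ does not maximize $h$ on the face of $u+th$, since otherwise $t$ could be increased. On this face $u'$ equals $(1-t)h$ plus a constant. So (a) gives an edge $\{b,b'\}$ in the face with $h(b')>h(b)$. Then $b'>b$, contrary to the choice of $b$.

(e) Let $\mathcal K_C$ consist of the $u\in\mathcal K$ whose maximizers all lie in $C$. For such $u$, let $\Lambda(u)$ be the face of maximizers of $u$ on $G$.

We claim that $\Lambda(u)\subseteq C$. This is clear if $G$ contains a maximizer of $u$. Otherwise $\Lambda(u)\cup\arg\max u$ is the face of $u+t[G]$ for a suitable $t>0$. By (a), each $b\in\Lambda(u)$ is comparable with a maximizer $a$ of $u$. Since $G$ is a down-set missing $a$, we have $b<a$, and so $b\in C$.

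Thus $\Lambda(u)$ lies in one component of $C\cap G$. We have $\Lambda(u')\subseteq\Lambda(u)$ for $u'$ close to $u$, so this component is constant along segments in $\mathcal K_C$. If $u$ defines an edge $\{a,a'\}\subseteq C$, the segments from $u$ to $u_a$ and to $u_{a'}$ lie in $\mathcal K_C$. Since $C$ is connected through covering pairs, all the sets $\Lambda(u_a)$ with $a\in C$ lie in one component. Finally, $\Lambda(u_a)=\{a\}$ for $a\in C\cap G$. ∎

Let $\mathbb B$ be the chain $0<1$. A *space* is a finite product of copies of $D$ and $\mathbb B$. Once $D$ is ordered, spaces carry the product order.

**Proposition 3.3** *There are a partial order on $D$ and an ordered cone $\mathcal K(A)$ on each space $A$ with the following properties.*

*(S1) The cones contain $\mathcal F$ and all functions on $\mathbb B$. They are closed under permuting coordinates, adding dummy coordinates, fixing coordinates and maximizing over coordinates. Every covering pair is an edge.*

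*(S2) If $f\in\mathcal K(A\times B)$ and $x\le x'$ in $A$, then $f(x',\cdot)-f(x,\cdot)$ is increasing.*

*(S3) If $G\subseteq G^+$ are good and $C$ is a union of components of $G^+\setminus G$, then $G\cup C$ is good.*

*(S4) If $G_0,G_1\subseteq A$ are good and $[G_1]-[G_0]$ is increasing, then $\{(z,x):x\in G_z\}\subseteq\mathbb B\times A$ is good. Hence so is its projection $G_0\cup G_1$.*

**Proof.** *The order.* Let $\mathcal K_0(D^k)$ consist of all real functions satisfying (1) for the distribution in Theorem 2.2(c). These sets are closed under non-negative combinations and the operations in (S1); idempotence is used for fixing coordinates. By Theorem 2.2(b) they are cones. Fix an operation $\circ$ of positive probability. By (1), every face is closed under $\circ$. Direct each edge $\{a,b\}$ of $\mathcal K_0(D)$ towards $a\circ b$.

Consider a member $f$ of one of the cones, and edges $\{a,a'\}$ and $\{b,b'\}$ in two of its coordinates, with the other coordinates fixed. Put
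$$\Delta=f(a',b')+f(a,b)-f(a',b)-f(a,b').$$
We observe that
$$\text{if }\Delta<0,\text{ then }(a,b')\text{ and }(a',b)\text{ form an edge.} \tag{2}$$
Indeed, by adding non-negative multiples of $u_a,u_{a'},u_b,u_{b'}$ we can arrange that $f(a,b)=f(a',b')$ and $f(a,b')=f(a',b)$, without changing $\Delta$. Large multiples of further unary functions then confine the maximizers to these four tuples.

If $a\to a'$ and $b\to b'$, then $(a,b')\circ(a',b)=(a',b')$, so (2) gives $\Delta\ge0$. If $a\to a'$ lies on a directed cycle, summing around the cycle shows that $\Delta=0$. As $D$ is connected by edges, $f(a',\cdot)-f(a,\cdot)$ is then constant for every $f$ in the cones. Call such an edge *neutral*.

Redirect the edges inside each strongly connected component according to a linear order on that component. The resulting digraph is acyclic, and we order $D$ by reachability. Covering pairs are then edges.

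To see that $\mathcal K_0(D^k)$ is ordered, let $f$ have exactly two maximizers $s,s'$, with $s\circ s'=s'$. Wherever they differ, $\{s_i,s_i'\}$ is an edge originally directed towards $s_i'$. If none of these edges is neutral, then $s\le s'$. If one is neutral, exchanging that coordinate between $s$ and $s'$ preserves $f(s)+f(s')$, and so produces two maximizers. Hence $s$ and $s'$ differ only in that coordinate, and they are again comparable.

*The cones.* On a space with Boolean coordinates, start with the sums of a member of $\mathcal K_0$ on the $D$-coordinates and arbitrary unary functions of the Boolean ones. These cones are ordered.

Keeping the order fixed, call a family of ordered cones, one on each space, a *system* if it is closed under permuting, adding and maximizing over coordinates. The union of a chain of systems is a system. By Zorn's lemma, our initial system lies in a maximal one, which we denote by $\mathcal K$.

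A coordinate can be fixed to $a$ by adding a large multiple of $u_a$ and maximizing, so (S1) holds. Observation (2) remains valid in $\mathcal K$. It gives $\Delta\ge0$ for covering pairs $a<a'$ and $b<b'$, and (S2) follows by summing along chains.

For the remaining properties we use the following principle. Let $f$ be a function on $A$. Suppose that, for every space $A'$, adding the non-negative multiples of $f$ to any ordered cone containing $\mathcal K(A\times A')$ gives an ordered cone. Then $f\in\mathcal K(A)$.

To prove this, add to each cone, one at a time, the finitely many copies of $f$ on tuples of distinct coordinates. Then close under maximization. Sums are preserved, by using disjoint auxiliary coordinates. Every new face is the projection of a connected face, so the new cones are ordered. By maximality nothing has been added.

In applying the principle we denote a set and its product with $A'$ by the same letter. We take $u$ in the given ordered cone and $t>0$, and suppose that $h=u+tf$ has exactly two maximizers $a,b$. We must show that they are comparable.

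*(S3).* Here $f=[G\cup C]$. Put $C'=G^+\setminus(G\cup C)$. If $a,b\notin C$, they are exactly the maximizers of $u+t[G]$. So let $a\in C$. If $u(c)<u(a)$ for all $c\in C'$, then $a,b$ are exactly the maximizers of $u+t[G^+]$. Otherwise Lemma 3.2(b) gives a path of edges from $a$ to $C'$ inside $\{x\in G^+:u(x)\ge u(a)\}$. Its second element is comparable with $a$, so it lies in $G\cup C$. It therefore maximizes $h$, and equals $b$.

*(S4).* Here $f(z,x)=[G_z](x)$. Let $L$ be large, and put
$$h_0=u+t[G_0]-Lz,\qquad h_1=u+t[G_1]+Lz.$$
If $a$ and $b$ have the same coordinate $z$, they are exactly the maximizers of $h_z$. Otherwise one is the only maximizer of $h_0$ and the other is the only maximizer of $h_1$. Since $h_1-h_0$ is increasing, Lemma 3.2(d) applies. ∎

Faces and good sets now always refer to these cones.

## 4 The structure of binary relations

In this section $R\subseteq A\times B$ is a good set, where $A$ and $B$ are arbitrary spaces. Write $R_x\subseteq B$ for its rows, $R^y\subseteq A$ for its columns, and $U\subseteq A$, $V\subseteq B$ for its projections. All these sets are good. By (S2),
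$$x\le x'\ \Longrightarrow\ R_{x'}\setminus R_x\text{ is an up-set and }R_x\setminus R_{x'}\text{ is a down-set,} \tag{3}$$
and similarly for columns.

Let $(x,y)\in(U\times V)\setminus R$. By Lemma 3.2(c), $x$ is comparable with some $x^*\in R^y$, and $y$ with some $y^*\in R_x$. By (3) we cannot have both $x^*<x$ and $y^*<y$, nor both $x^*>x$ and $y^*>y$. So the point has exactly one of two *types*:

- it is *high* if $x^*<x$ and $y^*>y$ for all such choices;
- it is *low* if $x^*>x$ and $y^*<y$ for all such choices.

Exchanging $A$ with $B$, or reversing both orders, interchanges the types. We use these symmetries freely.

By (3), a high point stays high when $x$ is increased or $y$ is decreased. Thus $H^y=\{x:(x,y)\text{ is high}\}$ is an up-set, and $H_x=\{y:(x,y)\text{ is high}\}$ is a down-set. Define $L^y$ in the same way from the low points.

**Lemma 4.1** *The high points are partitioned into rectangles $P\times Q$, where $P$ is a component of $H^y$ for every $y\in Q$, and $Q$ is a component of $H_x$ for every $x\in P$. The analogous statement holds for low points.*

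We call these rectangles *walls*.

**Proof.** We first show that if $x\le x'$, $y\le y'$, and $(x,y)$ and $(x',y')$ are high, then $(x,y')$ is high. By moving along a chain from $y$ to $y'$, we may assume that $\{y,y'\}$ is an edge, defined by a function $u$. The down-set $R_x\setminus R_{x'}$ misses $y$, so it misses $y'$. Hence $y'\notin R_x$.

For a suitable $t>0$, the face of $u+t[R_x]$ is $E=\{y,y'\}\cup E'$ with $\emptyset\ne E'\subseteq R_x$. By Lemma 3.2(c), $y$ is comparable with some $b\in E'$, and $b>y$ because $(x,y)$ is high. So $b\notin R_x\setminus R_{x'}$, that is, $b\in R_{x'}$.

Thus $R_{x'}$ meets $E$, and $y'$ is comparable with some $b'\in E\cap R_{x'}$. We have $b'>y'$ because $(x',y')$ is high. Also $b'\in E'\subseteq R_x$, so $(x,y')$ is high.

It follows that, for comparable $x,x'$ and comparable $y,y'$, if three of the four points they determine are high, then so is the fourth. Given a high point $(x,y)$, let $P$ and $Q$ be the components of $x$ in $H^y$ and of $y$ in $H_x$. Induction along paths in $P$ and $Q$ shows that all of $P\times Q$ is high. Starting from any other point of $P\times Q$ gives a rectangle containing this one, and by symmetry the two are equal. ∎

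**Lemma 4.2** *(a) If $P$ is a union of components of $H^y$, or of $L^y$, then $U\setminus P$ is good.*

*(b) If $P\times Q$ is a high wall, $P'\times Q'$ is a low wall and $Q\cap Q'\ne\emptyset$, then $U\setminus(P\cup P')$ and $V\setminus(Q\cap Q')$ are good.*

**Proof.** (a) Suppose that $\emptyset\ne P\subseteq H^y$, and let $y_0\le y$ be a minimal element of $B$. By Lemma 4.1, $P$ is a union of components of $H^{y_0}$. By minimality $L^{y_0}$ is empty, so $H^{y_0}=U\setminus R^{y_0}$. Now apply (S3) to $R^{y_0}\subseteq U$.

(b) Take $y\in Q\cap Q'$. Applying (S3) to $R^y\subseteq U\setminus H^y$ shows that $U\setminus(H^y\cup P')$ is good. Applying it to $U\setminus(H^y\cup P')\subseteq U\setminus P'$ gives the first claim. The sets $V\setminus Q$ and $V\setminus Q'$ are good by (a) and symmetry. Their indicators differ by the increasing function $[Q']-[Q]$, so their union is good by (S4). ∎

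We now introduce the upper bounds used by the algorithm.

**Definition 4.3** *A* cover *of $R\subseteq A_1\times\dots\times A_r$, $r\ge2$, is a function $\alpha(x)=\sum_i\alpha_i(x_i)$ such that $\alpha\ge[R]$ and each $\alpha_i$ is an integer-valued member of $\mathcal K(A_i)$. Covers $\alpha,\beta$ are* adjacent *if*
$$\beta(x)-\alpha(x)=[T](x_l)-[S](x_k)$$
*for some $k\ne l$ and some up-sets $S\subseteq A_k$, $T\subseteq A_l$.*

The up-sets may be empty or full. Adjacency is reflexive and symmetric. Taking complements shows that two down-sets may be used in place of two up-sets.

In the binary case we omit the arguments $x$ and $y$. The functions $\alpha_U=[U]$ and $\alpha_V=[V]$ are covers. For walls $w=P\times Q$ and $w'=P'\times Q'$ of opposite types with $Q\cap Q'\ne\emptyset$, so are
$$\alpha_w=[U\setminus P]+[V\setminus Q],\qquad \alpha_{ww'}=[U\setminus(P\cup P')]+[V\setminus(Q\cap Q')].$$
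The first is a cover for every wall $w$. Here $P\cap P'=\emptyset$, so $\alpha_{ww'}-\alpha_w=[Q\setminus Q']-[P']$. These two sets are both down-sets or both up-sets. Hence $\alpha_{ww'}$ is adjacent to $\alpha_w$, and likewise to $\alpha_{w'}$.

**Example 4.4** Suppose that $R=\{(0,0),(2,2)\}\cup(\{1\}\times\{0,1,2\})$ is good on the chain $0<1<2$. Its walls are $w=\{2\}\times\{0,1\}$, which is high, and $w'=\{0\}\times\{1,2\}$, which is low. The cover $\alpha_{ww'}$ is $[x=1]+[y\ne1]$.

The next lemma links the walls to $\alpha_U$ and $\alpha_V$.

**Lemma 4.5** *(a) Let $x\in U$ be comparable with an element outside $U$, and let $C$ be a component of $B\setminus R_x$. Then there is a set $S$ with $x\in S\subseteq U$ such that $[U\setminus S]+[B\setminus C]$ is a cover adjacent to $\alpha_U$. If a wall $P\times Q$ has $x\in P$ and $Q\subseteq C$, we can take $S=P$.*

*(b) If $P\times Q$ is a wall and no element of $P$ is comparable with an element outside $U$, then $[A\setminus P]+[V\setminus Q]$ is a cover adjacent to $\alpha_V$.*

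**Proof.** (a) By symmetry let $l<x$ with $l\notin U$. By (3), $R_x$ is an up-set, so $C$ is a down-set. The up-set $B\setminus C$ is good by (S3). It suffices to find an up-set $S$ with $x\in S\subseteq U$ such that $U\setminus S$ is good and $S\times C$ misses $R$.

Suppose first that $C\cap V=\emptyset$, and take $m\in C$. For each $x'\in U$, the element $m$ is comparable with some $y\in R_{x'}$, and necessarily $m<y$. By (3), $R^y$ is an up-set, and it contains $x'$. Hence $U$ is an up-set, and we take $S=U$.

Now suppose that $C\cap V\ne\emptyset$. As $R_x$ is an up-set, $V\setminus R_x=H_x$. We claim that $C\cap V$ is connected. This is clear if $C\subseteq V$. Otherwise there are comparable $y\in C\cap V$ and $m\in C\setminus V$, and $y<m$ because $H_x$ is a down-set. By (3), $R^y$ is a down-set. The element $l$ is comparable with some $x'\in R^y$, so $x'<l$. By (3) again, $G=R_{x'}$ is a non-empty good down-set.

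By Lemma 3.2(e), $C\cap G$ is connected. By Lemma 3.2(c), every element of $C$ lies in $G$ or above an element of $C\cap G$. Since $G\subseteq V$, the claim follows. So $C\cap V$ is a component $Q$ of $H_x$, and we take $S=P$ for the corresponding wall $P\times Q$.

(b) The set $A\setminus P$ is good, by (S3) applied to $U\setminus P\subseteq A$. The function is therefore a cover. It differs from $\alpha_V$ by $[A\setminus P]-[Q]$, where the two sets are both down-sets or both up-sets. ∎

For a wall $w=P\times Q$, define a cover $\hat\alpha_w$ as follows. If some $x\in P$ is comparable with an element outside $U$, use Lemma 4.5(a) with this $x$ and the component $C\supseteq Q$. Otherwise use Lemma 4.5(b). In both cases $\hat\alpha_w$ vanishes on $w$ and is adjacent to $\alpha_U$ or $\alpha_V$.

## 5 An exchange theorem for covers

In this section we show that, on suitable faces, slack in an upper bound at any one point can be reduced by passing between two adjacent covers.

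**Definition 5.1** *A* local bound *for $R\subseteq A_1\times\dots\times A_r$ consists of faces $X_i\subseteq A_i$ and functions $\phi_i:X_i\to\mathbb Z$ such that each $-\phi_i$ is the restriction of a member of $\mathcal K(A_i)$, and $\phi=\sum_i\phi_i$ satisfies $\phi\ge[R]$ on $X=\prod_iX_i$.*

**Theorem 5.2** *Let $R\subseteq A_1\times\dots\times A_r$ be good, where $r\ge2$ and each $A_i$ is $D$ or $\mathbb B$. There is a finite set $\mathcal C(R)$ of covers with the following property. For every local bound $(X,\phi)$ and every $a\in X$, there are adjacent $\alpha,\beta\in\mathcal C(R)$ such that*
$$\alpha\le\phi\text{ on }X,\qquad \beta(a)\le\max\{[R](a),\ \phi(a)-1\}. \tag{4}$$

We begin with two coordinates, which may be arbitrary spaces.

**Lemma 5.3** *Let $R\subseteq A\times B$ be good. For every local bound and every $a\in X$, (4) holds for two adjacent covers, each of the form $[G](x)+[G'](y)$ with $G,G'$ good.*

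**Proof.** Write $a=(x,y)$. Once we have a cover $\alpha\le\phi$ on $X$, we can take $\beta=\alpha$ unless
$$\alpha(a)=\phi(a)>[R](a). \tag{5}$$

*Case 1: $\phi\ge1$ on $X$.* Both $\alpha_U$ and $\alpha_V$ are at most $\phi$. One of them equals $[R]$ at $a$, unless $a$ lies in a wall $w$. In that event take $\beta=\hat\alpha_w$.

In the other cases $\min_X\phi=0$, and we shift constants so that $\min\phi_1=\min\phi_2=0$. The zero sets $P^0$ of $\phi_1$ and $Q^0$ of $\phi_2$ are faces, and $P^0\times Q^0$ misses $R$. If $G$ misses $P^0$ and $G'$ misses $Q^0$, then $[G]\le\phi_1$ and $[G']\le\phi_2$. For such a cover, (5) forces equality in both coordinates at $a$. Lemma 3.2(a), applied to $-\phi_1$ on $X_1\cap G$, gives the following fact.

($*$) If $x'\in X_1$, $\phi_1(x')\le1$, and a good set $G$ contains $x'$ and meets $P^0$, then $x'$ is comparable with an element of $G\cap P^0$.

*Case 2: $P^0\cap U=\emptyset$, or symmetrically $Q^0\cap V=\emptyset$.* Take $\alpha=\alpha_U$ and assume (5). Then $x\in U$, $\phi_1(x)=1$ and $y\notin R_x$. By ($*$), $x$ is comparable with an element outside $U$. Lemma 4.5(a), with $C$ the component of $y$, gives a cover $\beta$ that vanishes at $a$.

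From now on $P^1=P^0\cap U$ and $Q^1=Q^0\cap V$ are non-empty, so they are faces. By Lemma 3.2(c), every element of $P^0$ is comparable with an element of $P^1$, and likewise for $Q^0$. We need one more fact, together with its symmetric version for rows.

($**$) Let $y'\in Q^1$, and let a wall $P\times Q$ meet $P^1\times\{y'\}$. If $x'\in X_1$, $\phi_1(x')\le1$, and $(x',y')$ has the same type as this wall, then $x'\in P$.

To see this, let the wall be high and put $G=U\setminus L^{y'}$. The face $G\cap P^0=P^1\cap H^{y'}$ is connected, so it lies in $P$. By ($*$), $x'$ is comparable with one of its elements. Hence $x'\in P$.

Choose a wall $w=P\times Q$ meeting $P^1\times Q^1$, say a high one. We claim that $P^1\subseteq P$ or $Q^1\subseteq Q$. Otherwise connectivity gives $x_0<x_1$ in $P^1$ and $y_0<y_1$ in $Q^1$, with $(x_1,y_0)\in w$, $x_0\notin P$ and $y_1\notin Q$. The points $(x_0,y_0)$ and $(x_1,y_1)$ are not high, so they are low. Then $(x_0,y_1)$ is low, and Lemma 4.1 makes $(x_1,y_0)$ low, a contradiction.

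By symmetry we may assume that $w$ is high and $Q^1\subseteq Q$.

*Case 3: $P^1\subseteq P$.* We have $\alpha_w\le\phi$ on $X$. We also have $\hat\alpha_w\le\phi$ on $X$, for the following reasons. If $\hat\alpha_w$ comes from Lemma 4.5(a), then $Q^0$ is a connected subset of $Q\cup(B\setminus V)$ that meets $Q$, so $Q^0\subseteq C$. If it comes from Lemma 4.5(b), then $P^0\subseteq P$.

Assume (5) for $\alpha_w$. There are three possibilities.

- Suppose $x\notin U$; the case $y\notin V$ is symmetric. Then $x\in P^0$, so $x$ is comparable with an element of $P$. Thus $\hat\alpha_w$ is adjacent to $\alpha_U$, which vanishes at $a$. Use this pair.
- Suppose $\phi(a)=2$. Use $\hat\alpha_w$ and its neighbour $\alpha_U$ or $\alpha_V$.
- Otherwise $\phi(a)=1$ and $a$ lies in a wall $w'$. By symmetry let $y\in Q$ and $x\notin P$. Then $y\in Q^1$ and $\phi_1(x)=1$. By ($**$), $w$ and $w'$ have opposite types. Use $\alpha_w$ and $\alpha_{ww'}$, which vanishes at $a$.

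*Case 4: $P^1\not\subseteq P$.* By ($**$), all of $(P^1\setminus P)\times Q^1$ is low. The set $P^1\setminus P$ is a face, since $U\setminus P$ is good. So this product of connected sets lies in one low wall $w'=P'\times Q'$. Thus $P^1\subseteq P\cup P'$ and $Q^1\subseteq Q\cap Q'$. Take $\alpha=\alpha_{ww'}$, which is at most $\phi$ on $X$, and assume (5).

Either $y\in Q^0$, or $y\in V$ and $\phi_2(y)=1$. In both cases $y$ is comparable with an element of $Q^1$, using ($*$) for the second coordinate in the latter. Since $Q$ is a down-set and $Q'$ is an up-set, $y\in Q\cup Q'$.

If $y\in Q\cap Q'$, then $y\in Q^1$, $x\in U\setminus(P\cup P')$, $\phi_1(x)=1$ and $a\notin R$. This contradicts ($**$) for $w$ or for $w'$. So by symmetry $y\in Q\setminus Q'$.

If $x\in P'$, then $x\in P^1$, $\phi_2(y)=1$ and $a\notin R$. The row version of ($**$), applied to $w'$, shows that $a$ is not low, so it is high. By Lemma 3.2(c) for $U\setminus P'$, the element $x$ is comparable with an element of $P^1\setminus P'\subseteq P$. Since $P$ is a component of $H^y$, we get $x\in P$. This contradicts $P\cap P'=\emptyset$.

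Hence $x\notin P'$, and $\beta=\alpha_w$ satisfies $\beta(a)=\alpha(a)-1$. ∎

**Proof of Theorem 5.2.** We use induction on the number of coordinates equal to $D$.

*All coordinates Boolean.* By (S2), $[R]$ is supermodular. It is therefore 2-monotone [3, Proposition 2.9], which means that
$$[R]=\min\{1,\ \min\mathcal P+\min\mathcal N\}.$$
Here $\mathcal P$ is $\{0\}$ or a non-empty set of functions $x_i$, and $\mathcal N$ is $\{0\}$ or a non-empty set of functions $1-x_j$. Let $\mathcal C(R)$ consist of $1$ and the sums $p+p'$ with $p\in\mathcal P$, $p'\in\mathcal N$. Each sum is adjacent to $1$, and to any sum obtained by changing one term.

If $\phi\ge1$ on $X$, take $\alpha=1$ and a cover $\beta$ with $\beta(a)=[R](a)$. Otherwise shift constants so that each $\phi_i$ has minimum $0$. The zero set of $\phi$ is a subcube that misses $R$. Some $p\in\mathcal P$ vanishes at its top and some $p'\in\mathcal N$ vanishes at its bottom, so both vanish throughout it. They cannot involve the same variable, and hence $\alpha=p+p'\le\phi$ on $X$. If $\alpha(a)=2$, take $\beta=1$. If $\alpha(a)=1>[R](a)$, replace the term equal to $1$ by one that vanishes at $a$. Otherwise take $\beta=\alpha$.

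*The inductive step.* Let $A_1=D$, and put $B=A_2\times\dots\times A_r$, $Y=X_2\times\dots\times X_r$ and $\phi_B=\sum_{i\ge2}\phi_i$. Write $a=(a_1,b)$ and $\mu=\max\{[R](a),\phi(a)-1\}$.

Apply Lemma 5.3 to $R\subseteq A_1\times B$. Name the resulting covers
$$\alpha^z(x,y)=e_z(x)+[G_z](y),\qquad z\in\mathbb B,$$
in such a way that $\alpha^1-\alpha^0=[T](y)-[S](x)$ for up-sets $S,T$. Then, for some integer $k$,
$$e_0-e_1=[S]+k,\qquad [G_1]-[G_0]=[T]+k.$$
By (S4), $R^*=\{(z,y):y\in G_z\}$ is good. It has fewer $D$-coordinates than $R$. For a function $\gamma$ on $\mathbb B\times B$, put
$$(\pi\gamma)(x,y)=\min_{z\in\mathbb B}\big(e_z(x)+\gamma(z,y)\big).$$
The map $\pi$ is monotone, and $\pi[R^*]=\min(\alpha^0,\alpha^1)\ge[R]$.

Let $\gamma$ be a cover of $R^*$ with first component $\gamma_1$. The first component of $\pi\gamma$ is the minimum of $e_0+\gamma_1(0)$ and $e_1+\gamma_1(1)$. Their difference takes at most two consecutive integer values, so the minimum equals one of them everywhere. Hence $\pi\gamma$ is a cover of $R$.

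Adding $[z=1]$ to $\gamma_1$ increases this minimum by the indicator of the up-set $\{x:e_0(x)+\gamma_1(0)>e_1(x)+\gamma_1(1)\}$. Constants and the other components pass through $\pi$ unchanged. So $\pi$ preserves adjacency. Let $\mathcal C(R)$ be the union of the sets $\pi\mathcal C(R^*)$ over the finitely many possible pairs $\alpha^0,\alpha^1$.

Define $\theta(z)=\max_{y\in Y}([G_z](y)-\phi_B(y))$ and $\phi^*(z,y)=\theta(z)+\phi_B(y)$. This is a local bound for $R^*$ on $\mathbb B\times Y$. For one index $z_0$ we have $\alpha^{z_0}\le\phi$ on $X$, and therefore $e_{z_0}(x)+\phi^*(z_0,y)\le\phi(x,y)$ on $X$. In particular $\pi\phi^*\le\phi$ on $X$.

Put $\xi(z)=e_z(a_1)+\phi^*(z,b)$. We claim that some $z$ satisfies both $\alpha^z(a)\le\mu$ and $\xi(z)\le\phi(a)$. If $\alpha^{z_0}(a)\le\mu$, take $z=z_0$. Otherwise the other index $z$ has $\alpha^z(a)\le\mu<\alpha^{z_0}(a)$. Since $k\le\theta(1)-\theta(0)\le k+1$, we have
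$$-[S](a_1)\le\xi(1)-\xi(0)\le1-[S](a_1).$$
If $z=1$, then $\alpha^1(a)<\alpha^0(a)$ forces $a_1\in S$. If $z=0$, the reverse inequality forces $a_1\notin S$. In both cases $\xi(z)\le\xi(z_0)\le\phi(a)$, proving the claim.

Apply the induction hypothesis to $R^*$, $\phi^*$ and the point $(z,b)$, obtaining adjacent covers $\gamma,\gamma'$. Then $\pi\gamma\le\pi\phi^*\le\phi$ on $X$, and
$$(\pi\gamma')(a)\le e_z(a_1)+\gamma'(z,b)\le\max\{\alpha^z(a),\ \xi(z)-1\}\le\mu.$$
So $\pi\gamma$ and $\pi\gamma'$ satisfy (4). ∎

## 6 The algorithm

In this section we prove Theorem 2.3. The algorithm maintains an upper bound on the optimum, and each maximum flow closes a fixed fraction of the gap.

By adding dummy coordinates, assume that all predicates have the same arity $r\ge2$. For each relation $R$ of $\mathcal F$, fix the set $\mathcal C(R)$ and add the cover $1$ to it. Fix a decomposition $\alpha=\sum_i\alpha_i$ of each cover, and let $\mathcal G\subseteq\mathcal K(D)$ be the finite set of all their components. Let $M\ge1$ be an integer bounding the values of the covers, let $N=|D|^r$, and let $K$ be the number of up-sets of $D$.

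**Definition 6.1** *A* state *consists of weights $\lambda_{c,\alpha}\ge0$, for each constraint $c$ and each $\alpha\in\mathcal C(R_c)$, with $\sum_\alpha\lambda_{c,\alpha}=\rho_c$. For a variable $v$, let $\psi_v$ be the sum of $\lambda_{c,\alpha}\alpha_i$ over all $c,\alpha,i$ such that $v$ occupies position $i$ of $c$. Put*
$$\Psi=\sum_v\max\psi_v,\qquad \sigma_v=\max\psi_v-\psi_v,\qquad \sigma(x)=\sum_v\sigma_v(x_v).$$

Collecting terms, we write $\psi_v=\sum_{g\in\mathcal G}m_{v,g}\,g$. For every assignment $x$,
$$\Psi-f(x)=\sigma(x)+\sum_{c,\alpha}\lambda_{c,\alpha}\,(\alpha-[R_c])(\mathbf x_c). \tag{6}$$
So $\Psi$ is at least the optimum. Initially all weight is on the cover $1$, and $\Psi=W$.

**Lemma 6.2** *There is a rational $\delta\in(0,1]$, depending only on $\mathcal F$, with the following property. Whenever $m_{v,g}>0$, we can find in $O(1)$ operations a face $X_{v,g}\subseteq D$ such that $-g$ agrees on $X_{v,g}$ with a member of $\mathcal K(D)$, and $\sigma_v(d)\ge\delta m_{v,g}$ for all $d\notin X_{v,g}$.*

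**Proof.** For $g\in\mathcal G$ and $\emptyset\ne Z\subseteq D$, consider minimizing $\max\psi-\min_Z\psi$ over the functions $\psi=\sum_{g'}m_{g'}g'$ with $m\ge0$ and $m_g=1$. This is a linear program, so the minimum is attained. Let $\delta\le1$ be a positive rational no larger than any positive optimum of these finitely many programs.

If the optimum is zero, then $Z$ lies in the face of some $g+u$ with $u\in\mathcal K(D)$. On that face $-g$ equals $u$ plus a constant. Store one such face for the pair $(Z,g)$.

Given a state, take $Z=\{d:\sigma_v(d)<\delta m_{v,g}\}$. The function $\psi_v/m_{v,g}$ shows that the optimum for $(Z,g)$ is less than $\delta$, hence zero. Use the stored face. ∎

Fix $\varepsilon>0$ such that $1/\varepsilon$ is an integer and $\varepsilon(MN+1)|\mathcal G|\le\delta/2$. A *round* of the algorithm has three phases.

**Phase 1.** For each pair $(c,\alpha)$ with $\lambda_{c,\alpha}>0$, let $X_{c,\alpha}=\prod_iX_{v_i,\alpha_i}$, where $v_1,\dots,v_r$ are the variables of $c$. By Lemma 6.2, $\alpha$ is a local bound on $X_{c,\alpha}$. For each $a\in X_{c,\alpha}$, Theorem 5.2 supplies adjacent covers $\beta_a,\beta_a'$ such that
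$$\beta_a\le\alpha\text{ on }X_{c,\alpha},\qquad \beta_a'(a)\le\max\{[R_c](a),\ \alpha(a)-1\}.$$
Move weight $\varepsilon\lambda_{c,\alpha}$ from $\alpha$ to $\beta_a$. All these moves are computed from the old state, and they are possible because $\varepsilon N\le1$.

If $\beta_a'-\beta_a=[T](x_l)-[S](x_k)$, record a *switch* of weight $\varepsilon\lambda_{c,\alpha}$ from the pair $(v_k,S)$ to the pair $(v_l,T)$. It represents the option of moving this weight on from $\beta_a$ to $\beta_a'$.

Denote the quantities of the new state by $\psi_v',\Psi',\sigma_v',\sigma'$. Say that $x$ *violates* a switch from $(v,S)$ to $(v',T)$ if $x_v\in S$ and $x_{v'}\notin T$. Let $\operatorname{cost}(x)$ be $\sigma'(x)$ plus the total weight of the violated switches.

**Lemma 6.3** *We have $\Psi'\le\Psi$, and every assignment $x$ satisfies*
$$\Psi-\Psi'+\operatorname{cost}(x)\ge\frac{\varepsilon}{M}\big(\Psi-f(x)\big).$$

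**Proof.** The indicator that a switch is violated equals $\beta_a-\min(\beta_a,\beta_a')$. Therefore
$$\Psi-\Psi'+\sigma'(x)=\sigma(x)+\varepsilon\sum_{c,\alpha}\lambda_{c,\alpha}\sum_a(\alpha-\beta_a)(\mathbf x_c), \tag{7}$$
$$\Psi-\Psi'+\operatorname{cost}(x)=\sigma(x)+\varepsilon\sum_{c,\alpha}\lambda_{c,\alpha}\sum_a\big(\alpha-\min(\beta_a,\beta_a')\big)(\mathbf x_c). \tag{8}$$
Let $\eta$ be the total weight of the pairs $(c,\alpha)$ with $\mathbf x_c\notin X_{c,\alpha}$. By Lemma 6.2,
$$\eta\le\sum_v\ \sum_{g:\,x_v\notin X_{v,g}}m_{v,g}\le|\mathcal G|\,\sigma(x)/\delta.$$
For these pairs the inner sums in (7) and (8) are at least $-MN$. For the other pairs every term of the inner sums is non-negative. So (7) is at least $\sigma(x)-\varepsilon MN\eta\ge0$. Choosing $x$ with $\sigma'(x)=0$ gives $\Psi'\le\Psi$.

If $\mathbf x_c\in X_{c,\alpha}$, the term $a=\mathbf x_c$ in (8) is at least $1$ whenever $\alpha(\mathbf x_c)>[R_c](\mathbf x_c)$. It is thus at least $(\alpha-[R_c])(\mathbf x_c)/M$. Hence (8) is at least
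$$\sigma(x)-\varepsilon(MN+1)\eta+\frac\varepsilon M\sum_{c,\alpha}\lambda_{c,\alpha}(\alpha-[R_c])(\mathbf x_c).$$
The first two terms total at least $\sigma(x)/2$, and $\varepsilon/M\le1/2$. Now apply (6). ∎

**Phase 2.** Construct a network as follows.

- There is a node $(v,S)$ for each variable $v$ and each up-set $S\subseteq D$. The nodes $(v,D)$ are sources, and the nodes $(v,\emptyset)$ are sinks.
- Each switch is an arc whose capacity is its weight.
- For each $v$ and all distinct up-sets $T,S$, there is an *internal* arc from $(v,T)$ to $(v,S)$ of capacity $K^{-2}\min_{d\in T\setminus S}\sigma_v'(d)$. This is infinite if $T\subseteq S$.

Any assignment $x$ gives a finite cut, with source side $\{(v,S):x_v\in S\}$. Compute a maximum flow, of value $\Phi$, and a minimum cut. For each switch, move weight equal to its flow from $\beta_a$ to $\beta_a'$. This gives the state for the next round, with bound $\Psi''$.

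**Lemma 6.4** $\Psi''\le\Psi'-\Phi$.

**Proof.** Flow $t$ on a switch from $(v,S)$ to $(v',T)$ subtracts $t[S]$ from $\psi'_v$ and adds $t[T]$ to $\psi'_{v'}$. This holds up to constants that sum to zero over the constraint, which do not affect the bound.

Let $\Phi_v$ be the net outflow at $(v,D)$, so that $\Phi=\sum_v\Phi_v$. For $d\in D$, the set of nodes $(v,S)$ with $d\in S$ has net outflow $\Phi_v$. The change in $\psi'_v(d)$ is the net inflow to this set along switches. It therefore equals the net outflow along internal arcs, minus $\Phi_v$.

At most $K^2$ internal arcs leave the set, and each has capacity at most $K^{-2}\sigma'_v(d)$. So the new value at $d$ is at most $\psi_v'(d)+\sigma_v'(d)-\Phi_v=\max\psi_v'-\Phi_v$. Maximize over $d$ and sum over $v$. ∎

**Phase 3.** For a variable $v$, let $\mathcal T$ and $\mathcal S$ be the families of up-sets whose nodes lie on the source side and on the sink side of the minimum cut. Both are non-empty. For $T\in\mathcal T$, let $b_T$ be the total weight of the switches entering $(v,T)$. For $S\in\mathcal S$, let $b_S$ be the total weight of those leaving $(v,S)$. Choose $x_v$ to be a value $d$ minimizing
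$$\sigma_v'(d)+\sum_{T\in\mathcal T}b_T\,[d\notin T]+\sum_{S\in\mathcal S}b_S\,[d\in S]. \tag{9}$$

**Lemma 6.5** *This assignment satisfies $\operatorname{cost}(x)\le K^2\Phi$.*

**Proof.** Fix $v$. Consider vectors $t$ indexed by the up-sets, in the box given by $0\le t_T\le b_T$ for $T\in\mathcal T$ and $-b_S\le t_S\le0$ for $S\in\mathcal S$. Put
$$u^t=\psi_v'+\sum_{S\in\mathcal T\cup\mathcal S}t_S[S].$$
Each end of a switch at $v$ has its own summand in $\psi_v'$, a multiple of a component of $\beta_a$. Up to a constant, $u^t$ arises by replacing part of each such summand with the corresponding component of $\beta_a'$. So $u^t\in\mathcal K(D)$ throughout the box.

The function $t\mapsto\max u^t$ is piecewise linear. Along a coordinate $t_S$ its slope, away from breakpoints, is $[S](d)$ for any maximizer $d$. Increasing another coordinate adds an increasing function to $u^t$, so by Lemma 3.2(d) this slope cannot decrease. Thus $\max u^t$ is supermodular on the box, and
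$$h(t)=\max\psi_v'+\sum_{T\in\mathcal T}t_T-\max u^t=\min_d\Big(\sigma_v'(d)+\sum_{T\in\mathcal T}t_T[d\notin T]-\sum_{S\in\mathcal S}t_S[d\in S]\Big)$$
is submodular and non-negative. In particular, its value at a meet or a join of two vectors is at most the sum of its values at these vectors.

For $T\in\mathcal T$ and $S\in\mathcal S$, let $t^{T,S}$ have entry $b_T$ at $T$, entry $-b_S$ at $S$, and zeros elsewhere. Then $h(t^{T,S})\le\min_{T\setminus S}\sigma'_v$, which is $K^2$ times the capacity of the internal arc from $(v,T)$ to $(v,S)$. The minimum of (9) is
$$h\Big(\bigvee_{T\in\mathcal T}\ \bigwedge_{S\in\mathcal S}t^{T,S}\Big)\le\sum_{T,S}h(t^{T,S}).$$
So it is at most $K^2$ times the capacity of the internal arcs of $v$ in the cut.

Finally, consider a switch violated by $x$. If its tail is on the sink side, it is charged in (9) at its tail. If its head is on the source side, it is charged in (9) at its head. Otherwise it belongs to the cut. Summing over the variables, $\operatorname{cost}(x)$ is at most $K^2$ times the capacity of the cut, which is $\Phi$. ∎

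**Proof of Theorem 2.3.** Put $C=MK^2/\varepsilon$. By Lemmas 6.3–6.5, the assignment $x$ found in a round satisfies
$$\Psi-f(x)\le\frac M\varepsilon\big(\Psi-\Psi'+K^2\Phi\big)\le C\,(\Psi-\Psi'').$$
Let $\mathrm{OPT}$ be the optimum. Since $f(x)\le\mathrm{OPT}\le\Psi''$, we obtain
$$\Psi''-\mathrm{OPT}\le(1-1/C)(\Psi-\mathrm{OPT}),\qquad \mathrm{OPT}-f(x)\le C\,(\Psi-\mathrm{OPT}).$$
The initial gap is at most $W$. After $O(\log W)$ rounds, therefore, $\mathrm{OPT}-f(x)<1$, and $x$ is optimal because $f$ is integer-valued.

Each round creates $O(q)$ nodes and arcs and uses $O(q)$ operations besides the flow computation. It needs only finite tables depending on $\mathcal F$: the covers, the faces of Lemma 6.2, and the pairs supplied by Theorem 5.2.

It remains to bound the numbers. If we always take flows that are integral after scaling, then all weights and finite capacities in round $j$ are multiples of $(\varepsilon/K^2)^j$. They have size $O(W)$, and $j=O(\log W)$, so scaling makes them integers bounded by $W^{O(1)}$. An infinite capacity can be replaced by a number exceeding the sum of the finite ones. ∎

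Maximum flow with polynomially bounded capacities is in RNC [10], and the rest of a round consists of sums, table look-ups and reachability. This gives a parallel algorithm as well.

**Corollary 6.6** *For fixed averaging $\mathcal F$ and polynomially bounded weights, an optimal assignment for* Max CSP($\mathcal F$) *can be found in RNC.*

## 7 A reduction from Min Cut

In this section we show that cut computations cannot be avoided, apart from a degenerate case. Recall that $\mathcal F$ has been replaced by its core. If each of its predicates depends on at most one variable, the variables can be optimized separately in $O(q)$ operations.

**Theorem 7.1** *Suppose that some predicate in the core of $\mathcal F$ depends on at least two variables. Then finding a minimum $s$–$t$ cut in a digraph with $m$ arcs, no isolated vertices and positive integer capacities of total $\Gamma$ reduces, in $O(m)$ arithmetic operations, to one instance of weighted* Max CSP($\mathcal F$) *with $O(m)$ constraints and total weight $O(\Gamma^{O(1)})$.*

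**Proof.** By Theorem 2.2(b), the expressible unary functions and the constant functions generate a cone on $D$. By Lemma 3.2(b), its edges connect $D$. Each edge is defined by a rational combination of the generators, and hence by an expressible function.

If all the differences $\Delta$ in (2) vanish for a predicate, it is a sum of unary functions. Being $\{0,1\}$-valued, it then depends on at most one variable. So some predicate, with all but two arguments fixed, has $\Delta\ne0$ on edges $\{a_0,a_1\}$ and $\{b_0,b_1\}$. Name their elements so that $\Delta>0$.

For each vertex $v$ introduce variables $x_v,y_v$. Confine them to these two edges by heavy multiples of the defining functions, and read them as bits. Adding multiples of $u_{a_0},u_{a_1},u_{b_0},u_{b_1}$ to our predicate expresses both $-x(1-y)$ and $-y(1-x)$, up to a positive factor and an additive constant.

Heavy copies of these two functions force $x_v=y_v$, and heavy unary functions force $x_s=1$ and $x_t=0$. For each arc $(v,v')$, add $-x_v(1-y_{v'})$ weighted by its capacity. Optimal assignments now give minimum cuts.

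It remains to remove the fixed arguments. Replace each fixed value $d$ by a variable $z_d$. For every relation $R$ of $\mathcal F$ and every $(d_1,\dots,d_r)\in R$, add the constraint $R(z_{d_1},\dots,z_{d_r})$ with weight exceeding the total weight used so far. In an optimal assignment, the map $d\mapsto z_d$ is an endomorphism. By Theorem 2.2(a) it is a permutation, and hence an automorphism. Applying its inverse gives an optimal assignment with $z_d=d$ for all $d$. ∎

## 8 Conclusion

Every Max CSP over a fixed finite set of predicates is of one of three kinds. It separates into independent variables on its core; or it encodes Min Cut and is solved by logarithmically many maximum flows; or it is NP-hard. No tractable case needs general linear programming.

Our constants depend on $\mathcal F$ and may be very large, and we have not given an efficient way to compute the algorithm's tables from $\mathcal F$. The number of rounds also depends on the weights.

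**Problem 1** *Can the number of maximum flow computations in Theorem 2.3 be bounded independently of $W$?*

Section 3 applies equally to rational-valued constraints, but Sections 4 and 5 rely on having only two values.

**Problem 2** *Is every tractable finite-valued constraint satisfaction problem solvable in almost-linear time?*

## References

[1] K. Axiotis, A. Karczmarz, A. Mukherjee, P. Sankowski, and A. Vladu. Decomposable submodular function minimization via maximum flow. In *Proceedings of ICML 2021*. arXiv:2103.03868.

[2] J. van den Brand, L. Chen, R. Kyng, Y.P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva, and A. Sidford. A deterministic almost-linear time algorithm for minimum-cost flow. In *Proceedings of FOCS 2023*. arXiv:2309.16629.

[3] D. Cohen, M. Cooper, P. Jeavons, and A. Krokhin. Supermodular functions and the complexity of Max CSP. *Discrete Applied Mathematics*, 149:53–72, 2005. Numbering follows Oxford report PRG-RR-04-01.

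[4] M. Cooper, S. de Givry, M. Sánchez, T. Schiex, M. Zytnicki, and T. Werner. Soft arc consistency revisited. *Artificial Intelligence*, 174:449–478, 2010.

[5] N. Creignou. A dichotomy theorem for maximum generalized satisfiability problems. *Journal of Computer and System Sciences*, 51:511–522, 1995.

[6] V. Deineko, P. Jonsson, M. Klasson, and A. Krokhin. The approximability of Max CSP with fixed-value constraints. *Journal of the ACM*, 55(4), 2008.

[7] N. Devanur, S. Dughmi, R. Schwartz, A. Sharma, and M. Singh. On the approximation of submodular functions. arXiv:1304.4948, 2013.

[8] P. Jonsson, M. Klasson, and A. Krokhin. The approximability of three-valued Max CSP. *SIAM Journal on Computing*, 35(6):1329–1349, 2006.

[9] P. Jonsson, F. Kuivinen, and J. Thapper. Min CSP on four elements: moving beyond submodularity. In *Proceedings of CP 2011*. arXiv:1102.2880.

[10] R.M. Karp, E. Upfal, and A. Wigderson. Constructing a perfect matching is in random NC. *Combinatorica*, 6:35–48, 1986.

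[11] V. Kolmogorov, J. Thapper, and S. Živný. The power of linear programming for general-valued CSPs. *SIAM Journal on Computing*, 44(1):1–36, 2015.

[12] A. Krokhin and B. Larose. Maximizing supermodular functions on product lattices, with application to maximum constraint satisfaction. *SIAM Journal on Discrete Mathematics*, 22(1):312–328, 2008.

[13] R. Mizutani. A polynomial time algorithm for minimizing submodular functions on modular lattices. arXiv:2612.47210, 2026.

[14] J. Thapper and S. Živný. The complexity of finite-valued CSPs. *Journal of the ACM*, 63(4), 2016. arXiv:1210.2987.

[15] D. Topkis. *Supermodularity and Complementarity*. Princeton University Press, 1998.

[16] S. Živný, D. Cohen, and P. Jeavons. The expressive power of binary submodular functions. *Discrete Applied Mathematics*, 157:3347–3358, 2009.

[17] Maximum flow and minimum-cost flow in near-linear time. Preprint, arXiv:2612.21496, 2026.
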